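# Optimal $L^p$-approximation of planar convex sets for $1<p<2$: infinitely many sides and Beurling–Carleson sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a planar convex body. Fattah, Ftouhi and Zuazua studied the convex subsets of prescribed area that are closest to $\Omega$ for the $L^p$ distance between support functions, and showed that their free boundary consists of polygonal lines. We determine how far these optimal shapes can be from polygons when $1<p<2$.

Set $\alpha=2/p-1$. For every container and every area in $(0,|\Omega|)$, the side lengths satisfy $\sum\ell_i^\alpha<\infty$, and the extreme points accumulate on a set whose radial projection is an $\alpha$-Beurling–Carleson set. Conversely, every such set occurs for a suitable strictly convex $C^1$ container and all areas close to $|\Omega|$. The largest possible Hausdorff dimension of the set of extreme points is therefore exactly $2/p-1$.

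Optimal shapes are polygons if the container is piecewise $C^{1,\beta}$ with $\beta>\alpha$, and this fails for $\beta=\alpha$. We also construct a container in which, for almost every area close to $|\Omega|$, a single component of the free boundary has infinitely many sides.

## 1. Introduction and main results

A basic question in the geometric design of sensors is how to choose a region of given size that stays as close as possible to the whole domain it monitors. For convex sets and the Hausdorff distance, it was studied by Ftouhi and Zuazua [7]. Fattah, Ftouhi and Zuazua [6] then introduced an $L^p$ version. Given a convex body $\Omega\subset\mathbb R^n$ and $0<c<|\Omega|$, it reads

$$(\mathcal P_p):\qquad \min\Big\{\int_{\mathbb S^{n-1}}(h_\Omega-h_\omega)^p\,d\mathcal H^{n-1}\ \Big|\ \omega\subset\Omega\text{ compact and convex},\ |\omega|=c\Big\},$$

where $h_K$ is the support function of $K$. The closest earlier results are the following.

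- Solutions exist. In the plane, the free boundary $\partial\omega^*\setminus\partial\Omega$ of a solution $\omega^*$ is a union of polygonal lines [6, Theorems 1 and 2].
- This rests on the theory of concave functionals under a convexity constraint, due to Lachand-Robert and Peletier [9], Lamboley and Novruzi [10], and Lamboley, Novruzi and Pierre [11]. For the smooth integrands of [10, Theorem 2.1], each free arc has finitely many corners. Examples with infinitely many corners in total, for other functionals in an annulus, are given in [10, Section 5].
- For $p=1$ the planar problem is a reverse isoperimetric one. It was solved in the disk by Bogosel [4] and in triangles by Ait El Manssour, Fattah and Ftouhi [1]; see also [3]. In both cases the solutions are polygons.

One may ask whether the structure theorem of [6] can be improved, so that $\omega^*$, or at least each free arc, has finitely many sides. We show that both improvements fail for $1<p<2$, and we find the exact extent of the first failure. The answer depends on the exponent

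$$\alpha:=\frac2p-1\in(0,1).$$

Let $\operatorname{ext}\omega$ be the set of extreme points of $\omega$, and $\operatorname{Acc}\omega$ the set of their accumulation points. A planar convex body is a polygon if and only if $\operatorname{Acc}\omega=\emptyset$. Its *sides* are the maximal segments of its boundary. A closed set $Z\subset\mathbb S^1$ is an *$\alpha$-Beurling–Carleson set* if it has zero length and its complementary arcs $J$ satisfy $\sum|J|^\alpha<\infty$; see [8].

The first result holds in every container.

**Theorem 1.** *Let $1<p<2$, let $\Omega$ be a planar convex body, and let $\omega^*$ solve $(\mathcal P_p)$ with $0<c<|\Omega|$. The lengths $\ell_i$ of the sides of $\omega^*$ add up to its perimeter, and*
$$\sum_i\ell_i^{\alpha}<\infty .$$
*Consequently $\mathcal H^\alpha(\operatorname{ext}\omega^*)=0$, and the radial projection of $\operatorname{Acc}\omega^*$ from any interior point of $\omega^*$ is an $\alpha$-Beurling–Carleson set.*

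On each side of a point $X\in\partial\Omega$, the curve $\partial\Omega$ is the graph of a function $\psi(x)$, $x\ge0$, over its one-sided tangent. We call $X$ *$p$-flat* if $\psi(x)=o(x^{2/p})$ on both sides. Corners are allowed.

**Theorem 2.** *Let $1<p<\infty$, let $\Omega$ be a planar convex body, and let $\omega^*$ solve $(\mathcal P_p)$ with $0<c<|\Omega|$.*

1. *Every point of $\operatorname{Acc}\omega^*$ lies on $\partial\Omega$ and is not $p$-flat. In particular, if $p<2$ and $\partial\Omega$ is piecewise $C^{1,\beta}$ with $\beta>\alpha$, then $\omega^*$ is a polygon.*
2. *Let $\Omega=\{|x|^r+|y|^r\le1\}$ with $1<r<\infty$. If $pr>2$, every solution is a polygon. If $pr\le2$ and $c$ is close enough to $|\Omega|$, no solution is a polygon.*

Our main construction is the converse of Theorem 1.

**Theorem 3.** *Let $1<p<2$ and let $Z$ be a non-empty $\alpha$-Beurling–Carleson set. There is a strictly convex $C^1$ body $\Omega$, arbitrarily $C^1$-close to the unit disk, such that for all $c<|\Omega|$ close enough to $|\Omega|$, every solution of $(\mathcal P_p)$ satisfies*
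$$\operatorname{Acc}\omega^*=\{X\in\partial\Omega\ |\ X/|X|\in Z\}.$$
*In particular, $\operatorname{Acc}\omega^*$ can be a Cantor set of Hausdorff dimension $\alpha$, and then $\sum\ell_i^\beta=\infty$ for every $0<\beta<\alpha$.*

Finiteness can fail even on one free arc.

**Theorem 4.** *Let $1<p<2$. There is a planar convex body $\Omega$ such that, for almost every $c<|\Omega|$ close enough to $|\Omega|$ and every solution $\omega^*$ of $(\mathcal P_p)$, some connected component of $\partial\omega^*\setminus\partial\Omega$ contains infinitely many sides.*

A few comments are in order.

- For $r=2/p$ the container in Theorem 2(2) is of class $C^{1,\alpha}$, so the condition $\beta>\alpha$ is optimal. For $p\ge2$ every boundary point is $p$-flat, so Theorems 3 and 4 have no counterpart in that range.
- The inclusion $\operatorname{Acc}\omega^*\subset\partial\Omega$ is the local form of [6, Theorem 2]. The proof given there (we refer to the January 2025 version) bounds $\int(h_\Omega-h_{\omega^*})^{p-2}v^2$ by a multiple of $\int v^2$. For $1<p<2$ this bound holds only away from the contact directions. Theorem 4 shows that the polygonal lines of [6] must be allowed to be infinite. Theorem 2 confirms, for these $p$, the assertion of [6] that polygonal containers have polygonal solutions.

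**Outline of the paper.** Section 2 contains the comparison arguments. The four theorems are proved in Section 3. Section 4 extends two of the examples to $\mathbb R^n$ for $1<p<n$, and Section 5 lists open questions.

## 2. Notations and useful results

### 2.1. Notations

Throughout, $p>1$, $0<c<|\Omega|$, and $\omega^*$ is a solution of $(\mathcal P_p)$.

- $E(\omega):=\int_{\mathbb S^{n-1}}(h_\Omega-h_\omega)^p$, and $\Phi(c):=E(\omega^*)>0$ is the optimal value.
- $h:=h_{\omega^*}$ and $d:=h_\Omega-h\ge0$.
- $C$ denotes a positive constant that may change from line to line.

We refer to [12] for the standard facts on convex bodies.

### 2.2. Support functions in the plane

Let $u_\theta=(\cos\theta,\sin\theta)$, and view support functions as functions of $\theta$. A $2\pi$-periodic function $g$ with $g''+g\ge0$ is the support function of a convex set of area $\frac12\int(g^2-g'^2)$.

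We write $\mu:=h''+h$ and $S:=\operatorname{supp}\mu$. The total mass of $\mu$ is the perimeter of $\omega^*$, and the masses of its atoms are the side lengths.

Let $X(a)$ be the last point, counterclockwise, of the face of $\omega^*$ with outer normal $u_a$. The arc from $X(a)$ to $X(b)$ has length $\mu((a,b])$, and $X(b)-X(a)=\int_{(a,b]}u_{s+\pi/2}\,d\mu(s)$. Hence the support function $N_a\ge0$ of $\Omega-X(a)$ satisfies

$$N_a(\theta)=d(\theta)+\int_{(a,\theta]}\sin(\theta-s)\,d\mu(s),\qquad\theta\ge a.\tag{1}$$

If $a\le\theta\le b\le a+1$, then $u_\theta$ is a combination of $u_a$ and $u_b$ with coefficients in $[0,1]$. By sublinearity, $d(\theta)\le N_a(\theta)\le N_a(a)+N_a(b)$. Thus

$$\max_{[a,b]}d\le d(a)+d(b)+(b-a)\,\mu([a,b]).\tag{2}$$

### 2.3. Removing the volume constraint

**Lemma 5.** *Let $\omega\subset\Omega$ be non-empty, compact and convex.*

1. *If $n=2$ and $|\omega|\le c$, then $E(\omega)-E(\omega^*)\ge\lambda_0(c-|\omega|)$, where $\lambda_0:=\Phi(c)/(2|\Omega|)$.*
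2. *In any dimension, if $\omega\supset\omega^*$, then $E(\omega^*)-E(\omega)\le\Lambda(c)(|\omega|-c)$. Here $\Lambda(c)>0$ depends only on $\Omega,p,c$, and tends to $0$ as $c\to|\Omega|$.*

*Proof.* (1) As in [6], consider $\omega_t=(1-t)\omega+t\Omega$, and choose $t$ with $|\omega_t|=c$. By monotonicity of mixed areas, $c\le|\omega|+2t|\Omega|$. Also $\Phi(c)\le(1-t)^pE(\omega)\le(1-t)E(\omega)$. Therefore $E(\omega)-\Phi(c)\ge tE(\omega)\ge t\Phi(c)$, which gives the claim.

(2) Let $D=\operatorname{diam}\Omega$. Let $\eta(c)$ be the largest Hausdorff distance from $\Omega$ to a convex subset of volume $c$. By Blaschke's selection theorem, $\eta(c)\to0$ as $c\to|\Omega|$.

Shrink $\omega$ about one of its points by the factor $1-t=(c/|\omega|)^{1/n}$. The new set has volume $c$, its support function has decreased by at most $tD$, and $t\le(|\omega|-c)/(nc)$. Hence
$$E(\omega^*)-E(\omega)\le p\,|\mathbb S^{n-1}|\,\Big(\eta(c)+D\,\frac{|\Omega|-c}{nc}\Big)^{p-1}D\,\frac{|\omega|-c}{nc}.\qquad\square$$

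### 2.4. Two optimality conditions in the plane

The first condition comes from cutting off a cap.

**Lemma 6.** *Let $0<b-a\le1$, and assume that the restriction of $\mu$ to $(a,b]$ is not concentrated at one point. Then*
$$\mu((a,b])\le\frac{4p}{\lambda_0}\,(b-a)\max_{[a,b]}N_a^{\,p-1}.$$

*Proof.* The arc from $X(a)$ to $X(b)$ has length $m=\mu((a,b])$ and is not a segment. Let $\delta>0$ be its height above its chord. Its tangents make angles at most $1$ with the chord. So the chord has length at least $m/2$, and the arc projects orthogonally onto it.

Cut off the cap bounded by this arc, and call the remaining set $\omega$. The cap contains a triangle of area at least $m\delta/4$. We have $h_\omega=h$ outside $(a,b)$. On $[a,b]$ we have $0\le h-h_\omega\le\delta$, and $h_\Omega-h_\omega\le N_a$ because $X(a)\in\omega$. Lemma 5(1) gives
$$\lambda_0m\delta/4\le E(\omega)-E(\omega^*)\le p\,\delta\,(b-a)\max_{[a,b]}N_a^{\,p-1}.\qquad\square$$

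If $a<b$ both belong to $S$ and $b-a<1$, the lemma applies to $(a-\varepsilon,b+\varepsilon]$. Using (1) and letting $\varepsilon\to0$, we get

$$\mu([a,b])\le C(b-a)\Big(\max_{[a,b]}d+(b-a)\,\mu([a,b])\Big)^{p-1}.\tag{3}$$

The second condition uses the two-sided perturbations of [9, 10, 11]. We keep track of the singular weight.

**Lemma 7.** *Let $I$ be an open interval of length at most $1$ that contains four points of $S$, and on which $d>0$. There is a non-zero Lipschitz function $v$, compactly supported in $I$, such that*
$$\lambda_0\int v'^2\le2p(p-1)\int d^{\,p-2}v^2 .$$

*Proof.* Choose disjoint open intervals $I_1,\dots,I_4\Subset I$ around the four points. For $\chi=\sum a_j\mathbf 1_{I_j}$, define on $I$
$$v(\theta)=\int_{I\cap\{s<\theta\}}\sin(\theta-s)\,\chi(s)\,d\mu(s).$$
Choose $(a_j)\ne0$ satisfying the three linear conditions
$$\int\chi\cos\,d\mu=\int\chi\sin\,d\mu=\int_I v\,d\mu=0 .$$
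Then $v$ has compact support in $I$, and $v''+v=\chi\mu\neq0$. Extend $v$ by zero.

For small $t$, the functions $h\pm tv$ are support functions of subsets of $\Omega$. Both sets have area $c-\frac{t^2}2Q$, where $Q=\int(v'^2-v^2)\ge\frac12\int v'^2$ by Poincaré's inequality. Applying Lemma 5(1) to both and adding, we find
$$\lambda_0t^2Q\le\int\big[(d+tv)^p+(d-tv)^p-2d^p\big]=t^2p(p-1)\int d^{\,p-2}v^2+o(t^2).\qquad\square$$

For $p<2$, Lemma 7 and Poincaré's inequality imply

$$\inf_Id\le C|I|^{2/(2-p)}\tag{4}$$

for every open interval $I$ of length at most $1$ that contains four points of $S$.

### 2.5. Points that the solutions must reach

Here the dimension is arbitrary. We assume $1<p<n$ and set
$$q:=\frac{2(n-1)}{n+p-2}\in(1,2).$$
In the plane, $q=2/p=1+\alpha$. For a unit vector $u$, let $\mathcal C(u):=\{x\in\Omega\ |\ \langle x,u\rangle\ge h(u)\}$.

**Lemma 8.** *There is $\kappa=\kappa(\Omega,p,c)>0$, tending to $0$ as $c\to|\Omega|$, such that every $Y\in\Omega\setminus\omega^*$ lies in a cap $\mathcal C(u)$ with*
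$$\operatorname{dist}(Y,\omega^*)\le\kappa\,(\operatorname{diam}\mathcal C(u))^q .$$

*Proof.* Let $\delta=\operatorname{dist}(Y,\omega^*)$. Call $X\in\partial\omega^*$ *visible* if it has an outer unit normal $u$ with $\langle Y-X,u\rangle\ge0$. In that case $X,Y\in\mathcal C(u)$. Let $R\ge\delta$ be the largest distance from $Y$ to a visible point. It suffices to prove $\delta\le\kappa R^q$. We compare $\omega^*$ with $\omega=\operatorname{conv}(\omega^*\cup\{Y\})$.

*The added volume.* The first point of $\omega^*$ on a ray from $Y$ is visible, by separation. So $\omega\setminus\omega^*$ lies in the ball $B(Y,R)$, and within distance $\delta$ of $\omega^*$. The part of any convex surface inside $B(Y,R)$ has area at most $|\mathbb S^{n-1}|R^{n-1}$. Integrating over the parallel surfaces of $\omega^*$ gives
$$|\omega|-c\le C\delta R^{n-1}.$$

*The gain in energy.* Let $w(u)=\langle Y,u\rangle-h(u)$, so that $h_\omega-h=w_+\le d$. Let $u_0$ be the unit vector pointing to $Y$ from its nearest point in $\omega^*$. Then $w(u_0)=\delta$.

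If $w(u)\ge0$, a support point $X$ of $\omega^*$ in the direction $u$ is visible, and so
$$w(u)=\langle Y-X,u\rangle\ge\delta-R|u-u_0| .$$
Thus $w$ takes no value in $[0,\delta/2)$ on the connected set $\{|u-u_0|\le\delta/(2R)\}$. By continuity, $w\ge\delta/2$ there. Since $d^p-(d-w_+)^p\ge w_+^p$, we obtain
$$E(\omega^*)-E(\omega)\ge C^{-1}\delta^p(\delta/R)^{n-1}.$$

Lemma 5(2) now gives $\delta^{n+p-2}\le C\Lambda(c)R^{2(n-1)}$, with $C$ depending only on $n$ and $p$. $\square$

**Definition 9.** Let $\gamma>0$. A point $P\in\partial\Omega$ is a *$\gamma$-tip* if

$$\operatorname{dist}\Big(\frac{Y+T}2,\partial\Omega\Big)\ge\gamma|Y-T|^q\quad\text{for all }Y,T\in\partial\Omega\text{ with }|Y-P|\le2|Y-T|.\tag{5}$$

Taking $Y=P$ shows that a tip is an extreme point of $\Omega$. If $\Omega$ is strictly convex, compactness shows that it suffices to check (5) for short chords, up to decreasing $\gamma$.

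**Proposition 10.** *If $P$ is a $\gamma$-tip and $\kappa<2^{-q}\gamma$, then*

$$\operatorname{dist}(Y,\omega^*)\le\kappa|Y-P|^q\qquad\text{for all }Y\in\Omega.\tag{6}$$

*Hence $P$ is an extreme point of $\omega^*$, and $\omega^*$ and $\Omega$ have the same supporting hyperplanes at $P$. If this hyperplane is unique, then $\omega^*$ is not a polytope and, for $n=2$, $P\in\operatorname{Acc}\omega^*$.*

*Proof.* Suppose that $Y$ violates (6). Take the cap $\mathcal C(u)$ of Lemma 8, and let $R$ be its diameter. Then $|Y-P|<R$, so $\mathcal C(u)\subset B(P,2R)$.

The diameter is attained at two extreme points of the cap, and these lie on $\partial\Omega$. Let $M$ be their midpoint. By (5), the point $Y'=M+\gamma R^qu$ belongs to $\Omega$, and hence to $\mathcal C(u)$. Moreover,
$$\operatorname{dist}(Y',\omega^*)\ge\gamma R^q>\kappa(2R)^q\ge\max\big\{\kappa|Y'-P|^q,\ 2\operatorname{dist}(Y,\omega^*)\big\}.$$
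So $Y'$ also violates (6), and it is at least twice as far from $\omega^*$. Iterating contradicts the boundedness of $\Omega$.

Now (6) gives $P\in\omega^*$. Since $q>1$, it also gives $\operatorname{dist}(P+t(Y-P),\omega^*)=o(t)$ for every $Y\in\Omega$. Thus every hyperplane supporting $\omega^*$ at $P$ supports $\Omega$. Finally, a vertex of a polytope has more than one supporting hyperplane, and so does an isolated extreme point of a planar convex body. $\square$

## 3. Proofs of Theorems 1, 2, 3 and 4

### 3.1. Proof of Theorem 1

Take any points $t_1<\dots<t_L<t_1+2\pi$ of $S$, and extend the list by $t_{k+L}=t_k+2\pi$. Put
$$m_k=\mu([t_k,t_{k+1}]),\qquad\tau_k=t_{k+6}-t_{k-5},\qquad\widehat m_k=\sum_{|j-k|\le5}m_j .$$
We claim that

$$\sum_{k=1}^Lm_k^\alpha\le C,\tag{7}$$

with $C$ independent of the chosen points and of their number.

Suppose first that $\tau_k\le1$. Each of the intervals $(t_{k-5},t_k)$ and $(t_{k+1},t_{k+6})$ contains four points of $S$. By (4), each contains a point where $d\le C\tau_k^{2/(2-p)}$. Applying (2) between these two points gives
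$$\max_{[t_k,t_{k+1}]}d\le C\tau_k^{2/(2-p)}+\tau_k\widehat m_k .$$
Insert this in (3). Since $1+\frac{2(p-1)}{2-p}=\frac1\alpha$, we get $m_k\le C\tau_k^{1/\alpha}+C\tau_k^p\,\widehat m_k^{\,p-1}$. Raising to the power $\alpha$ and using Young's inequality,
$$m_k^\alpha\le C\tau_k+C\tau_k^{2-p}\,(\widehat m_k^{\,\alpha})^{p-1}\le C\tau_k+\tfrac1{22}\,\widehat m_k^{\,\alpha}.$$
The final bound also holds if $\tau_k>1$, because $m_k$ is at most twice the perimeter of $\Omega$.

We have $\sum\tau_k=22\pi$, and $\sum\widehat m_k^{\,\alpha}\le11\sum m_k^\alpha$ by subadditivity of $x\mapsto x^\alpha$. Summing over $k$ and absorbing the last term proves (7).

Choosing atoms of $\mu$ as the points $t_k$ gives $\sum\ell_i^\alpha\le C$. Next, let $\mu_0$ be the non-atomic part of $\mu$. For any $\varepsilon>0$ we can choose the $t_k\in S$ so that $\mu_0([t_k,t_{k+1}])\le\varepsilon$ for all $k$. By (7), the mass of $\mu_0$ is then at most $C\varepsilon^{1-\alpha}$. Hence $\mu_0=0$, and the side lengths add up to the perimeter.

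The remaining assertions follow from a classical covering argument (compare [2]). Remove the relative interiors of the first $j$ sides. What remains covers $\operatorname{ext}\omega^*$ and consists of $j$ arcs, possibly reduced to points. Their lengths $L_k$ are sums of the remaining $\ell_i$, so
$$\sum_kL_k^\alpha\le\sum_{i>j}\ell_i^\alpha\longrightarrow0 .$$
Thus $\mathcal H^\alpha(\operatorname{ext}\omega^*)=0$.

Likewise, each component of $\partial\omega^*\setminus\operatorname{Acc}\omega^*$ is a union of sides up to a null set. So the lengths of these components are $\alpha$-summable. Radial projection from an interior point is bi-Lipschitz on $\partial\omega^*$, which completes the proof. $\square$

### 3.2. Proof of Theorem 2

**Part (1).** Let $X\in\operatorname{Acc}\omega^*$. After a reflection and a rotation, extreme points accumulate at $X$ from the counterclockwise side, and $u_0$ is the last outer normal at $X$. Then $X=X(0)$, and $S$ accumulates at $0$ from the right.

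The following property is impossible:

$$d>0\text{ on some interval }(0,\theta_0),\qquad\text{and}\qquad\theta^2d(\theta)^{p-2}\to0\text{ as }\theta\to0^+.\tag{8}$$

Indeed, apply Lemma 7 on $(0,\varepsilon)$, together with Hardy's inequality $\int v^2/\theta^2\le4\int v'^2$. Under (8) this would give $\lambda_0\le o(1)$ as $\varepsilon\to0$.

In particular $d(0)=0$, so $X\in\partial\Omega$ and $u_0$ is a normal of $\Omega$ at $X$. We now assume that $X$ is $p$-flat and derive (8).

Place $X$ at the origin, so that $\Omega\subset\{y_1\le0\}$. By (1), $d=N-M$, where
$$N=N_0=h_\Omega,\qquad M(\theta)=\int_{(0,\theta]}\sin(\theta-s)\,d\mu(s).$$
For small $\theta>0$ we have $N\ge M>0$. So $u_0$ is also the last normal of $\Omega$ at $X$, and $\partial\Omega$ continues as $x\mapsto(-\psi(x),x)$ with $\psi(x)=o(x^{2/p})$. We claim that

$$\theta^2N(\theta)^{p-2}\to0\qquad\text{as }\theta\to0^+.\tag{9}$$

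This is clear for $p\ge2$. For $p<2$, use $N(\theta)\ge x\sin\theta-\psi(x)$ with $x=A\theta^{p/(2-p)}$. It gives $\liminf N(\theta)\theta^{-2/(2-p)}\ge A$ for every $A>0$, which is (9).

Next, $N(\theta)/\sin\theta=\max_{y\in\Omega}(y_1\cot\theta+y_2)$ is non-decreasing, because $y_1\le0$. Hence $N$ is non-decreasing on $[0,1]$. For small $\theta>0$, Lemma 6 on $(0,\theta]$ and (9) yield
$$M(\theta)\le\theta\,\mu((0,\theta])\le C\theta^2N(\theta)^{p-1}=o(N(\theta)).$$
So $N/2\le d\le N$ for small $\theta$, and (9) implies (8). This contradiction proves the first assertion.

On a piecewise $C^{1,\beta}$ curve, $\psi(x)=O(x^{1+\beta})$. The second assertion follows.

**Part (2).** For this container, $\psi(x)=O(x^{\min(r,2)})$ at every boundary point. If $pr>2$, part (1) applies.

If $pr\le2$, then $p<2$ and $r\le q$. We show, in any dimension, that $P=(0,\dots,0,1)$ is a tip of $\{\sum|x_i|^r\le1\}$ when $1<r\le q$. Let $Y,T$ be as in (5), with $R=|Y-T|$ small and midpoint $M$.

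For $i<n$ we have $|Y_i|,|T_i|\le3R$. On $[-3R,3R]$ the second derivative of $|t|^r$ is at least $r(r-1)(3R)^{r-2}$. Since the boundary is a Lipschitz graph near $P$, we also have $\sum_{i<n}(Y_i-T_i)^2\ge R^2/C$. Therefore

$$1-\sum_i|M_i|^r=\sum_i\Big(\frac{|Y_i|^r+|T_i|^r}2-|M_i|^r\Big)\ge\frac{R^r}C\ge\frac{R^q}C.\tag{10}$$

The function $\sum|x_i|^r$ is Lipschitz on $\Omega$, so (5) follows. As $\partial\Omega$ is $C^1$, Proposition 10 shows that no solution is a polytope for $c$ close to $|\Omega|$. $\square$

### 3.3. Proof of Theorem 3

*The container.* On each complementary arc $(a,b)$ of $Z$, let
$$k(\varphi)=(\varphi-a)^{\alpha-1}+(b-\varphi)^{\alpha-1}.$$
Then $k\ge\operatorname{dist}(\cdot,Z)^{\alpha-1}$ almost everywhere, and $\int k=\frac2\alpha\sum|J|^\alpha<\infty$. This is the usual integral form of the Beurling–Carleson condition [8, Lemma 3.1].

Let $\bar k$ be the mean of $k$, and let $g_0$ be a periodic solution of $g_0''=k-\bar k$. Set $g=1+\varepsilon g_0$. This function is $C^1$, has an absolutely continuous derivative, and is smooth outside $Z$. For small $\varepsilon>0$ we have $g>0$ and
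$$g''+g=\varepsilon k+1+\varepsilon(g_0-\bar k)\ge\varepsilon k>0\quad\text{a.e.}$$

In polar coordinates $(\rho,\varphi)$, define $G=\rho\,g(\varphi)$ and $\Omega=\{G\le1\}$. Along a line that avoids the origin and is traversed at constant speed,

$$\frac{d^2G}{dt^2}=(g''+g)(\varphi)\,\rho\,\varphi'^2 .\tag{11}$$

So $\Omega$ is a strictly convex $C^1$ body. It tends to the unit disk in $C^1$ as $\varepsilon\to0$. We fix $\varepsilon$.

*The tips.* Let $P\in\partial\Omega$ have its direction in $Z$. Let $Y,T$ be as in (5), with $R=|Y-T|$ small. On the segment $Y+t(T-Y)$, $0\le t\le1$, the radius $\rho$ is comparable to $1$, and
$$|\varphi'|=|\det(Y,T)|/\rho^2\ge R/C,\qquad\operatorname{dist}(\varphi,Z)\le CR .$$
The first bound holds because radial projection is bi-Lipschitz on $\partial\Omega$.

By (11), $d^2G/dt^2\ge R^{1+\alpha}/C$ almost everywhere on the segment. Hence $1-G(\frac{Y+T}2)\ge R^q/C$. Since $G$ is Lipschitz, $P$ is a $\gamma$-tip, with $\gamma$ independent of $P$.

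For $c$ close to $|\Omega|$, Proposition 10 places all these points in $\operatorname{Acc}\omega^*$. Near any other point $\partial\Omega$ is smooth, so that point is $p$-flat, and Theorem 2(1) excludes it. This proves the stated identity.

*The dimension.* Take the symmetric Cantor set whose $j$-th generation, $j\ge1$, consists of $2^j$ arcs of length
$$r_j=(2^{-j}j^{-2})^{1/\alpha}.$$
The construction is possible because $r_{j+1}/r_j\le2^{-1/\alpha}<\frac12$. Since $\sum2^jr_j^\alpha=\sum j^{-2}<\infty$, the set is $\alpha$-Beurling–Carleson. By the mass distribution principle [5, Chapter 4], its Hausdorff dimension is $\lim j\log2/\log(1/r_j)=\alpha$.

If $\sum\ell_i^\beta$ were finite for some $\beta<\alpha$, the covering argument of Section 3.1 would give $\mathcal H^\beta(\operatorname{ext}\omega^*)=0$, a contradiction. $\square$

### 3.4. Proof of Theorem 4

Recall that $q=2/p$, and fix $\sigma$ with $\max(1/p,9/10)<\sigma<1$. Let $U:\mathbb R\to\mathbb R$ be the even convex function that equals $x^q$ at $x=0$ and at $x=\sigma^k$, $k\in\mathbb Z$, and is affine between consecutive powers of $\sigma$. Then $U(\sigma x)=\sigma^qU(x)$. The container is
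$$\Omega=\{(x,y)\ |\ U(x)\le y\le2-U(x)\}.$$
We show that the solutions reach the origin but do not touch $\partial\Omega$ immediately to its right.

**Step 1: the origin is a tip.** The sides of $\Omega$ have slopes in $[-2,2]$. A side over $\pm[\sigma^{k+1},\sigma^k]$ has length at most $\sqrt5(1-\sigma)\sigma^k$, and lies at distance at least $\sigma^{k+1}$ from the origin. Since $2\sqrt5(1-\sigma)<\sigma$, two distinct points $Y,T$ as in (5) never lie on one side. By compactness, it remains to treat short chords.

For these, $Y$ and $T$ lie on the graph of $U$, with abscissas satisfying $|x_1|\le2\sqrt5\,|x_1-x_2|$. On the set of such pairs with $x_1\ne x_2$, the continuous function
$$|x_1-x_2|^{-q}\Big(\frac{U(x_1)+U(x_2)}2-U\Big(\frac{x_1+x_2}2\Big)\Big)$$
is positive, by the same inequality on $\sigma$. It is invariant under multiplication of $(x_1,x_2)$ by $\sigma$, so it has a positive lower bound. This gives (5). By symmetry, $(0,2)$ is also a tip.

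Take $c$ so close to $|\Omega|$ that Proposition 10 applies. Then $\omega^*$ contains both tips, and its only supporting lines there are horizontal. By Theorem 2(1), $\partial\omega^*$ is locally a finite polygonal line everywhere else.

The function $\Phi$ is decreasing by Lemma 5(1), so it is differentiable almost everywhere. The theorem follows from this claim.

> **Claim.** There are $c_0<|\Omega|$ and $x_0>0$ such that, if $c>c_0$ and $\Phi'(c)$ exists, no solution contains a point $(x,U(x))$ with $0<x\le x_0$.

Indeed, a short lower boundary arc of $\omega^*$ to the right of the origin is then free. It is tangent to the $x$-axis at the origin and lies strictly above this axis. So it cannot begin with a segment, and it has infinitely many sides.

**Step 2: rescaling.** Suppose the claim fails along a sequence $c\to|\Omega|$, with contact abscissas tending to $0$. All limits below refer to this sequence or to subsequences.

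For $i\in\mathbb Z$, let $\Sigma_i$ be the side of the graph of $U$ over $[\sigma^{1-i},\sigma^{-i}]$. Denote its slope by $s_i$ and its horizontal width by $w_i$, so that $w_{i+1}=w_i/\sigma$. Let $V_i$ be the common vertex of $\Sigma_i$ and $\Sigma_{i+1}$. Only finitely many indices $i$ will be used, and constants may depend on them.

The maps $A_k(x,y)=(\sigma^{-k}x,\sigma^{-kq}y)$ preserve the graph of $U$. Choose $k\to\infty$ so that $K=A_k\omega^*$ meets $\Sigma_0$. On bounded sets, $A_k\Omega$ eventually coincides with the epigraph of $U$. Put
$$f(s)=\max_{(x,y)\in K}(sx-y),\qquad U^*(s)=\max_x\,(sx-U(x)),\qquad\Delta=U^*-f\ge0 .$$
On $[s_i,s_{i+1}]$ we have $U^*(s)=\langle V_i,(s,-1)\rangle$.

By (6), $\operatorname{dist}(V_i,K)=O(\kappa)\to0$. Hence $f\to U^*$ locally uniformly on $(0,\infty)$, and

$$\nu:=f''\rightharpoonup\sum_iw_i\,\delta_{s_i}\quad\text{on }(0,\infty).\tag{12}$$

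On compact subsets of $(0,\infty)$, the measure $\nu$ is a finite sum of atoms. They are located at the slopes of the lower sides of $K$, and their masses are the widths of these sides. The endpoints of these sides are corners of $K$ and stay in a bounded set.

**Step 3: first-order conditions.** Let $\lambda=-\Phi'(c)\ge\lambda_0>0$. Consider convex sets $\omega_t\subset\Omega$ with $\omega_0=\omega^*$. Since $E(\omega_t)\ge\Phi(|\omega_t|)$, we have

$$\frac d{dt}\Big|_{t=0^+}\big(E(\omega_t)+\lambda|\omega_t|\big)\ge0\tag{13}$$

whenever both terms have a right derivative.

The slope $s$ corresponds to the slope $\sigma^{k(q-1)}s$ before rescaling. So a bounded range of slopes contributes
$$\sigma^{k(pq+q-1)}\int\Delta^p\rho_k\,ds$$
to $E$, where $\rho_k(s)=(1+\sigma^{2k(q-1)}s^2)^{-1-p/2}\to1$ locally uniformly. Areas scale by $\sigma^{k(q+1)}$, which is the same factor because $pq=2$. Set
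$$F=p\lambda^{-1}\Delta^{p-1}\rho_k .$$
We use two deformations.

*Filling towards $V_i$.* The function $z(s)=\langle V_i,(s,-1)\rangle-f(s)$ is concave and equals $\Delta$ on $[s_i,s_{i+1}]$. Let $D$ be its maximum on this interval, and suppose $D>0$. Eventually $z<0$ at $s_{i-1}$ and at $s_{i+2}$. Adding $V_i$ to $K$ therefore changes the support function only between these slopes.

Apply (13) to $(1-t)K+t\operatorname{conv}(K\cup\{V_i\})$. This gives $\int Fz_+\,ds\le\int z_+\,d\nu$. Since $z$ is concave and non-negative on $[s_i,s_{i+1}]$, we have $z_+\le CD$ and $\int_{s_i}^{s_{i+1}}z^p\ge D^p/C$. With (12), it follows that $D^p\le C\lambda D$. Hence

$$0\le F\le C\quad\text{on compact subsets of }(0,\infty).\tag{14}$$

*Moving one vertex.* Let $X$ be a vertex of $K$ between lower sides of slopes $a<b$ and widths $m_a,m_b$. Move $X$ with a velocity $(\xi,\zeta)$ that keeps it in the epigraph of $U$, and put $L(s)=\xi s-\zeta$. The set remains convex for small times $t$.

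The area changes by $\frac t2(m_aL(a)+m_bL(b))$. The function $f$ changes by $tL\mathbf 1_{[a,b]}$, up to an error $O(t)$ supported on a set of length $O(t)$. So (13) reads
$$\int_a^bFL\,ds\le\tfrac12\big(m_aL(a)+m_bL(b)\big).$$
Moving upwards is always allowed, and gives

$$\int_a^bF\,ds\ge\tfrac12(m_a+m_b).\tag{15}$$

If $X$ lies on no $\Sigma_l$ with $l\ne i$, it can move both ways parallel to $\Sigma_i$. Then

$$\int_a^bF(s)(s-s_i)\,ds=\tfrac12\big(m_a(a-s_i)+m_b(b-s_i)\big).\tag{16}$$

Note that $X\in\Sigma_l$ is possible only if $s_l\in[a,b]$.

**Step 4: $K$ has one side for each $\Sigma_i$.** By (14) and (15), consecutive atoms of $\nu$ satisfy $m_a+m_b\le C(b-a)$. If $[s_i-\varepsilon,s_i+\varepsilon]$ contained two or more atoms, summing would bound its mass by $2C\varepsilon$. For a small fixed $\varepsilon$ this contradicts (12).

So this interval eventually contains exactly one atom. It lies at $s_i'=s_i+o(1)$ and has mass $w_i+o(1)$.

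We show that $s_i'$ and $s_{i+1}'$ are consecutive atoms. Let $a=s_i'$, let $b$ be the next atom, and suppose $b\ne s_{i+1}'$. Then $b<s_{i+1}-\varepsilon$, and $m_b=o(1)$ by (12). So (16) applies, and its right-hand side is $o(1)$.

On the other hand, $F\le C$ and $\int_a^bF\ge w_i/2-o(1)$. The left-hand side of (16) is therefore at least $w_i^2/(8C)-o(1)$, a contradiction.

Let $X_i$ be the vertex between the sides of slopes $s_i'$ and $s_{i+1}'$. The face $K\cap\Sigma_0$ is non-empty, so it contains $X_{-1}$ or $X_0$.

**Step 5: no $X_i$ lies on the graph of $U$.** Let $a=s_i'$, $b=s_{i+1}'$ and $\phi=s_{i+1}-s_i$. The point $X_i$ can lie only on $\Sigma_i$ or $\Sigma_{i+1}$. On $[a,b]\cap[s_i,s_{i+1}]$ we have
$$\Delta(s)=\langle V_i-X_i,(s,-1)\rangle .$$
The rest of $[a,b]$ has length $o(1)$, and by (14) it contributes $o(1)$ to (15) and (16). There are three cases.

- If $X_i=V_i$, then $\int_a^bF=o(1)$, contrary to (15).
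- If $X_i\in\Sigma_i\setminus\{V_i\}$, then $F(s)=B(s-s_i)^{p-1}\rho_k(s)$ on the intersection, with $B$ bounded by (14). Now (16) and (15) become
$$\frac{B\phi^p}{p+1}=\frac{w_{i+1}}2+o(1),\qquad\frac{B\phi^p}{p}\ge\frac{w_i+w_{i+1}}2-o(1).$$
In the limit, $w_{i+1}\ge p\,w_i$.
- If $X_i\in\Sigma_{i+1}\setminus\{V_i\}$, the symmetric computation gives $w_i\ge p\,w_{i+1}$.

The last two conclusions are impossible, since $w_{i+1}/w_i=1/\sigma\in(1,p)$. This contradicts the end of Step 4 and proves the claim. $\square$

## 4. Some remarks on higher dimensions

Proposition 10 holds in every dimension, so two of the examples extend to $\mathbb R^n$. For $n\ge3$ they include the exponent $p=2$.

**Proposition 11.** *Let $1<p<n$ and $q=2(n-1)/(n+p-2)$.*

1. *If $\Omega$ is the unit ball of $\ell^r_n$ with $1<r\le q$, and $c$ is close enough to $|\Omega|$, then no solution of $(\mathcal P_p)$ is a polytope.*
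2. *There is a strictly convex $C^1$ body $\Omega$ with the following property. For $c$ close enough to $|\Omega|$ and every solution $\omega^*$, the extreme points of $\omega^*$ with a unique supporting hyperplane form a set of Hausdorff dimension at least $\frac{(n-1)(n-p)}{n+p-2}$.*

*Proof.* Part (1) was proved in Section 3.2.

For (2), let $Z\subset[0,1]$ be the Cantor set of Section 3.3, with $q-1$ in place of $\alpha$. Define $W$ by $W(0)=W'(0)=0$ and $W''=\varepsilon\operatorname{dist}(\cdot,Z)^{q-2}$, which is locally integrable. Choose $\varepsilon>0$ so that $(n-1)W(1)\le\frac12$, and set
$$\Omega=\Big\{\sum_{i<n}W(x_i)+x_n^2\le1\Big\}.$$
This body is strictly convex and $C^1$.

Consider the points $P\in\partial\Omega$ with $P_n>0$ and $P_1,\dots,P_{n-1}\in Z$. They satisfy $P_n\ge1/\sqrt2$, so near them $\partial\Omega$ is a uniformly Lipschitz graph. For a short chord of length $R$ as in (5), we have $W''\ge\varepsilon(3R)^{q-2}$ between $Y_i$ and $T_i$, for $i<n$. The computation (10) then shows that all these points are $\gamma$-tips, with a common $\gamma$.

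They form a set of dimension at least $\dim Z^{n-1}\ge(n-1)(q-1)$, by the product inequality [5, Chapter 7]. Proposition 10 completes the proof. $\square$

## 5. Conclusions and perspectives

For $1<p<2$, Theorems 1 and 3 characterize, up to radial projection, the sets on which the extreme points of a planar solution can accumulate. We leave two questions open.

- **A criterion for a given container.** At a point of differentiability of $\partial\Omega$, being a tip forces accumulation when $c$ is close to $|\Omega|$, while being $p$-flat excludes it. We do not have a necessary and sufficient condition between these two.
- **Upper bounds in higher dimensions.** Proposition 11 gives only a lower bound. We do not know whether its exponents are optimal for $n\ge3$, since Lemmas 6 and 7 use the plane.

## References

[1] R. Ait El Manssour, Z. Fattah, I. Ftouhi, *The reverse isoperimetric inequality for convex shapes included in a triangle*, arXiv:2610.36220 (2026).

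[2] A. S. Besicovitch, S. J. Taylor, *On the complementary intervals of a linear closed set of zero Lebesgue measure*, J. London Math. Soc. 29 (1954), 449–459.

[3] C. Bianchini, A. Henrot, *Optimal sets for a class of minimization problems with convex constraints*, J. Convex Anal. 19 (2012), 725–758.

[4] B. Bogosel, *A reverse isoperimetric inequality for convex shapes with inclusion constraint*, J. Math. Anal. Appl. 540 (2024), 128636.

[5] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 3rd ed., Wiley, 2014.

[6] Z. Fattah, I. Ftouhi, E. Zuazua, *Optimal $L^p$-approximation of convex sets by convex subsets*, Nonlinear Anal. 261 (2025), 113866; arXiv:2501.00928.

[7] I. Ftouhi, E. Zuazua, *Optimal design of sensors via geometric criteria*, J. Geom. Anal. 33 (2023), 253.

[8] O. Ivrii, A. Nicolau, *Beurling–Carleson sets, inner functions and a semi-linear equation*, arXiv:2210.01270.

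[9] T. Lachand-Robert, M. A. Peletier, *Newton's problem of the body of minimal resistance in the class of convex developable functions*, Math. Nachr. 226 (2001), 153–176.

[10] J. Lamboley, A. Novruzi, *Polygons as optimal shapes with convexity constraint*, SIAM J. Control Optim. 48 (2009/10), 3003–3025.

[11] J. Lamboley, A. Novruzi, M. Pierre, *Regularity and singularities of optimal convex shapes in the plane*, Arch. Ration. Mech. Anal. 205 (2012), 311–343.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
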